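# THE SHAPE OF OPTIMAL BARRIERS IN THE ONE-DIMENSIONAL QUANTUM DRIFT-DIFFUSION MODEL WITH SMALL PLANCK CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barrier of a quantum diode is optimized over all measurable profiles with values in a given interval $[0,A]$, so that the current at a given voltage comes closest to a target. The diode is described by the one-dimensional stationary quantum drift diffusion (QDD) model with sufficiently small scaled Planck constant. The voltage need not be small. Targets strictly inside the attainable range are met by finite stacks of two crystals, and every barrier of least current is such a stack. In contrast, if the diode has a lightly doped uniform channel and a small Debye length, then every barrier of greatest current contains a graded zone that ends in infinitely many layers of geometrically decreasing thickness. In this case no barrier of bounded variation maximizes the current, not even the zero barrier, and the best stack with $N$ layers misses the greatest current by an amount of exact order $N^{-4}$.

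**Key words.** Optimal control, quantum drift diffusion model, singular arcs, Fuller phenomenon.

**Subject classifications.** 34E15, 49K15, 49K30, 82D37.

## 1. Introduction

A quantum diode is grown as a sequence of thin crystal layers. Their band offsets form a barrier potential $B$ that governs the current, and one would like to know which $B$ is best. Such design problems are mostly solved numerically; see, e.g., [10, 11] for Schrödinger models and [7] for doping design in the classical drift-diffusion model. For the stationary QDD model [2, 14], Unterreiter and Volkwein [16] asked for the barrier that brings the current at a given voltage closest to a desired value. They let $B$ range over a family with finitely many parameters and proved that a minimizer exists. Assuming that the linearized state equation is surjective, they also derived first-order conditions. For the semiclassical limit of doping design in the same model we refer to [13]. These results do not say what an optimal barrier looks like, or whether finitely many layers suffice.

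In this work we address both questions in one space dimension, for sufficiently small scaled Planck constant $\varepsilon$. All measurable barriers $0\le B\le A$ are admitted. If the desired current is less than the greatest attainable one, a finite stack of the two crystals $B=0$ and $B=A$ is optimal. For larger targets one might expect that the barrier should simply be removed. This is false for an $n^+$–$n$–$n^+$ diode with a lightly doped uniform channel and a small Debye length. There, every optimal barrier has a continuously graded zone, and infinitely many layers accumulate at one of its ends. Using only $N$ layers of the two crystals costs a current of exact order $N^{-4}$.

The reason is that a barrier expels electrons. This raises the local resistance, but it also removes space charge that limits the current elsewhere. In a graded zone the two effects balance. Through Bohm's potential, $B$ acts on the second derivative of the density, so such a zone is a singular arc of order two.

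It is classical that such arcs can be entered through infinitely many switchings; see Fuller [6], the junction theorem in [8], and [9, 17]. An example in time-dependent quantum control is given in [15]. This local theory does not decide whether the optimal control of a given boundary value problem has a singular arc. Nor does it decide whether the singular control stays strictly between its bounds at the junction. These are the main points to be proved here. For the cost of truncating a sequence of switchings we refer to [4, 18]. In Fuller's problem it is exponentially small, whereas our algebraic rate is caused by the graded zone.

Section 2 contains the model and estimates that are uniform in $B$ and $\varepsilon$. The control problem and the main theorems are stated in Section 3. Optimality conditions, which need no surjectivity assumption, are derived in Section 4. The main theorems are proved in Sections 5 and 6, with the longer auxiliary proofs placed in the appendix.

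## 2. The quantum drift diffusion model

The device occupies $W=\,]0,1[$. For the Debye length $\lambda$, the voltage $U$, the largest band offset $A$ and the doping profile $C$ we assume
$$\lambda,U,A>0,\qquad C\in L^\infty(W),\quad C\ge0. \tag{A1}$$
The set of admissible barriers is $\mathcal B_{\rm ad}=\{B\in L^\infty(W):0\le B\le A\}$. We write $\|\cdot\|_p$ for the norm of $L^p(W)$. Unless stated otherwise, integrals extend over $W$, and $K,c$ denote positive constants that depend only on the data in (A1).

### 2.1. The model equations

We use the scaled system [16, (2.3)] with unit density at the contacts:
$$\begin{gathered}\rho^2F'=J,\qquad -\varepsilon^2\rho''=\rho\,(F-V-B-\log\rho^2),\qquad -\lambda^2V''=\rho^2-C,\\ \rho(0)=\rho(1)=1,\qquad F(0)=V(0)=0,\qquad F(1)=V(1)=U.\end{gathered}\tag{2.1}$$
Here $n=\rho^2$ is the electron density, $F$ the quantum quasi-Fermi potential, $V$ the electrostatic potential and $J\in\mathbb R$ the current density. For every $\varepsilon>0$ and $B\in\mathcal B_{\rm ad}$ there is an $H^1$ solution, and every such solution satisfies $\min\rho>0$; see [2] and [16, Theorem 2.4 and (A.7)].

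With $\delta=\varepsilon/\sqrt2$, $w=\log n$, $\Phi=F-V$ and $E=V'$, the system becomes
$$\delta^2\big(w''+\tfrac12w'^2\big)=w+B-\Phi,\qquad w(0)=w(1)=0,\tag{2.2a}$$
$$\Phi'=J/n-E,\qquad\lambda^2E'=C-n,\qquad\Phi(0)=\Phi(1)=0,\qquad\textstyle\int E=U.\tag{2.2b}$$
We always take $\delta\le1$. The classical model, $\delta=0$, consists of (2.2b) and $w=\Phi-B$.

**Lemma 2.1.** *Every solution satisfies $J>0$, $0\le F\le U$ and*
$$|w|+\delta|w'|+\delta^2|w''|+|\Phi'|+|E|+|\log J|\le K.$$
*For $\delta=0$ the terms containing $\delta$ are omitted.*

*Proof.* From $J\int1/n=U$ we get $J>0$ and $0\le F\le U$. Since $V''\le\|C\|_\infty/\lambda^2$, we have $V\ge-K$ and $\Phi\le K$. The maximum principle gives $\min\Phi-A\le w\le\max\Phi$. This bounds $n$ from above, and then in turn $|E|$, $|\Phi|$, $|w|$, $|\log J|$ and $|\Phi'|$. Finally $\delta^2|\rho''|\le K$, and interpolation gives $\delta|\rho'|\le K$. □

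For a weight $\nu$ with $c\le\nu\le K$ and $\delta|\nu'|\le K$ we set
$$L_\nu v=v-\delta^2\nu^{-1}(\nu v')'.$$
Let $R_\nu$ be the inverse of $L_\nu$ under homogeneous Dirichlet conditions. It preserves order and is a contraction in $L^\infty$.

**Lemma 2.2.** *For every compact interval $Y$, $v\in W^{2,\infty}(Y)$ and $x\in Y$,*
$$|v(x)|\le K\sup_{\xi\in Y}e^{-c|\xi-x|/\delta}|L_\nu v(\xi)|+K\max_{\xi\in\partial Y}e^{-c|\xi-x|/\delta}|v(\xi)|.\tag{2.3}$$
*Moreover,*
$$\|R_\nu f-f\|_\infty\le K\delta\|f'\|_\infty\quad\text{if }f(0)=f(1)=0,\tag{2.4}$$
$$\|R_\nu f\|_1+\delta\|R_\nu f\|_\infty\le K\|f\|_1.\tag{2.5}$$

*Proof.* For small $c$ the function $g(\xi)=\cosh(c(\xi-x)/\delta)$ satisfies $L_\nu g\ge g/2$. Comparison with multiples of $g$ gives (2.3). Applying (2.3) to $R_\nu f-f(x)$ gives (2.4).

In (2.5) we may assume $f\ge0$, so that $v=R_\nu f\ge0$. Integration yields $\int\nu v\le\int\nu f$. As $v'$ has a zero, the equation gives $\delta^2\|v'\|_\infty\le K\|f\|_1$. Now use $\|v\|_\infty^2\le2\|v\|_1\|v'\|_\infty$. □

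Equation (2.2a) says that $w=R_\rho(\Phi-B)$. Hence (2.4) implies
$$-K\delta\le\Phi-w\le A+K\delta.\tag{2.6}$$

### 2.2. The current

For solutions belonging to $B,\tilde B\in\mathcal B_{\rm ad}$ we write throughout
$$D=\tilde B-B,\quad v=\tilde w-w,\quad\varphi=\tilde\Phi-\Phi,\quad e=\tilde E-E,\quad j=\tilde J-J,\quad\nu=\rho\tilde\rho.$$
The difference of the two equations (2.2a) can be written in either of the forms
$$v=R_\nu(\varphi-D),\qquad L_nv=\varphi-D+\tfrac12\delta^2v'^2.\tag{2.7}$$

**Theorem 2.3.** *Let (A1) hold. There is $\delta_0>0$ such that for $0\le\delta\le\delta_0$ every $B\in\mathcal B_{\rm ad}$ has exactly one solution, and*
$$|j|+\|\varphi\|_\infty\le K\big(\|R_\nu D\|_1+\delta\|R_\nu D\|_\infty\big)\le K\|D\|_1,\tag{2.8}$$
*where $R_\nu$ is the identity if $\delta=0$. The current $J_\delta(B)$ tends to $J_0(B)$ as $\delta\to0$. For fixed $\delta>0$ the map $B\mapsto(w,J)$ is continuous from the weak-\* topology to $C^1(\overline W)\times\mathbb R$.*

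The proof is given in the appendix. From now on $0<\delta\le\delta_0$, and $\delta_0$ is decreased when necessary.

## 3. The optimal control problem

The current of [16] is a fixed multiple of $J$. Given $J_d\in\mathbb R$, we consider
$$\min\ \tfrac12|J_\delta(B)-J_d|^2\quad\text{s.t.}\quad B\in\mathcal B_{\rm ad}.\tag{P}$$
This is the problem of [16] without the parametrization of $B$ and without the penalty on the parameters.

The set $\mathcal B_{\rm ad}$ is convex and weak-\* compact. By Theorem 2.3, (P) has a solution, and the attainable currents form an interval $[J_{\min},J_{\max}]$. Barriers with current $J_{\min}$ or $J_{\max}$ are called *minimizers* and *maximizers*. They are the solutions of (P) for $J_d\le J_{\min}$ and $J_d\ge J_{\max}$, respectively.

**Definition 3.1.** Barriers that agree a.e. are identified.

1) $B$ is a *stack with $N$ layers* if $W$ splits into at most $N$ intervals, on each of which $B\equiv0$ or $B\equiv A$.
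2) A *graded zone* is an open interval on which $B$ is continuous and $0<B<A$.
3) An endpoint $x_0\in W$ of a graded zone is a *cascade point* if two conditions hold. On the side of the zone, $B$ tends to $\theta A$ for some $\theta\in\,]0,1[$. On the other side there is a strictly monotone sequence $x_i\to x_0$, $i\ge1$, such that $B$ is alternately $0$ and $A$ between consecutive points $x_i$.

Our main example is a diode with a lightly doped channel $W_0$:
$$\begin{cases}\text{There are an open interval }W_0\subseteq W\text{ and numbers }C_0,\Lambda>0\text{ such that}\\ C\ge C_0\text{ on }W\setminus W_0,\ \ C\text{ is a constant}\le\Lambda\lambda^2\text{ on }W_0,\ \text{ and }\lambda\le\lambda_0.\end{cases}\tag{A2}$$
The threshold $\lambda_0>0$ is fixed in Section A.6 and depends only on $U,A,W_0,C_0,\Lambda$. The undoped diode, $W_0=W$ and $C=0$, is included. An alternative assumption is:
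$$B=0\text{ does not maximize the classical current }J_0\text{ over }\mathcal B_{\rm ad}.\tag{A3}$$

**Theorem 3.2.** *Suppose (A1). There is $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

a) *If $J_{\min}<J_d<J_{\max}$, then (P) is solved by a stack.*

b) *If $J_d\le J_{\min}$, then every solution of (P) is a stack.*

c) *Suppose in addition (A2), or that $C$ is constant and (A3) holds. If $J_d\ge J_{\max}$, then every solution of (P) has a cascade point, and hence unbounded variation. In each of its graded zones,*
$$n^{-2}\text{ is affine},\qquad B=F-V-\log n+\tfrac54\varepsilon^2(n'/n)^2.\tag{3.1}$$
*At each of its cascade points, the quotients $(x_{i+1}-x_0)/(x_i-x_0)$ converge along the layers with $B=0$ and along those with $B=A$. Both limits lie in $]0,1[$ and depend only on $\theta$.*

The density in (3.1) has the inverse square root form known from the Mott–Gurney theory of space-charge-limited currents [12]. The next theorem locates graded zones and cascades for arbitrary doping.

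**Theorem 3.3.** *Suppose (A1), and let $B_k$ be maximizers for $\varepsilon_k\to0$. Along a subsequence there is $b\in C^1(W)$, tending to $-\infty$ at both contacts, such that*
$$B^0=\min\{A,\max\{0,b\}\}$$
*maximizes $J_0$ and the following hold.*

a) *On each compact subset of $\{b<0\}$ we have $B_k=0$ for large $k$. On each compact subset of $\{b>A\}$ we have $B_k=A$ for large $k$.*

b) *Each compact interval in $\{0<b<A\}$ lies in a graded zone of $B_k$ for large $k$, and $B_k\to b$ uniformly on it.*

c) *Each corner of $B^0$, that is, each point with $b\in\{0,A\}$ and $b'\ne0$, is a limit of cascade points of $B_k$.*

Let $J^{(N)}$ be the supremum of the currents of all stacks with $N$ layers.

**Theorem 3.4.** *Suppose (A1) and one of (A2), (A3). For each sufficiently small $\varepsilon>0$ there are $c_\varepsilon,K_\varepsilon>0$ such that*
$$c_\varepsilon N^{-4}\le J_{\max}-J^{(N)}\le K_\varepsilon N^{-4}\quad\text{for all }N\ge1.$$

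**Example 3.5.** The gain over the barrier-free diode can be arbitrarily large. Let $C=0$, $l=\log(1/\lambda)\ge1$ and $A=2l$. The admissible barrier $B=2l-\log l-\frac l2x(1-x)$ has the classical density $n\equiv\lambda^2l$, so $J_0(B)=U\lambda^2l$. The upper estimate in Step 2 of Section A.6, applied with $B=0$, bounds $J_0(0)/\lambda^2$ in terms of $U$ alone. By Theorem 2.3, $J_{\max}/J_\delta(0)$ exceeds any given number if first $\lambda$ and then $\varepsilon$ is chosen small. ◊

**Remark 3.6.**

a) The classical optimum $B^0$ is continuous, so the cascades are a quantum effect. The model loses its physical meaning for layers thinner than the lattice spacing, and Theorem 3.4 is the statement relevant to fabrication.

b) The threshold $\varepsilon_0$ comes from compactness arguments and is not explicit. We make no claim for larger $\varepsilon$, for higher dimensions, or for targets at several voltages.

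## 4. First-order necessary optimality conditions

Given a state and $f\in C(\overline W)$, the adjoint system for functions $z,m,h$ and a number $\mu$ is
$$\begin{gathered}L_nz=\frac{Jm}{n^2}-h-\frac fn,\qquad m'=nz,\qquad\lambda^2h'=\mu-m,\\ z=h=0\ \text{ on }\partial W,\qquad\int\frac mn=1.\end{gathered}\tag{4.1}$$
The source $f$ is needed only in Section 6 and is zero unless mentioned. Note that $\mu=\int m$.

**Lemma 4.1.** *If $\delta_0$ is small, (4.1) is uniquely solvable for every $B\in\mathcal B_{\rm ad}$ and every $f$. For $f=0$,*
$$c\le m\le K,\qquad|z|+\delta|z'|+|h|+|h'|+|h''|\le K.$$

The proof is given in the appendix. The competition between resistance and space charge is expressed by
$$P(s)=Jm\,e^{-s}+h\,e^{s}.$$
This function depends on $x$ through $m$ and $h$, and $P'$ denotes its derivative in $s$. For $m>0$ it is a strictly convex function of $e^s$.

**Proposition 4.2.** *Let $(z,m,h,\mu)$ be the adjoint state of $B$. For every $\tilde B\in\mathcal B_{\rm ad}$,*
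$$j\int\frac m{\tilde n}-\int fv=\int\Big(-nzD-\big[P(\tilde w)-P(w)-P'(w)v\big]+\tfrac12\delta^2nz\,v'^2\Big).\tag{4.2}$$
*Every maximizer satisfies*
$$B=0\ \text{ a.e. on }\{z>0\},\qquad B=A\ \text{ a.e. on }\{z<0\}.\tag{4.3}$$
*For minimizers, $0$ and $A$ are interchanged. If $g\in C(\overline W)$ and $B$ maximizes $J_\delta(B)-\|w-g\|_2^2$, then (4.3) holds with $f=2(w-g)$.*

*Proof.* Since $\int e=0$, we have $\int me=-\lambda^2\int h'e=-\int h(\tilde n-n)$. Therefore
$$\int nz\varphi=-\int m\varphi'=-j\int\frac m{\tilde n}-\int\big(P(\tilde w)-P(w)\big).$$
Testing the second equation in (2.7) with $nz$ gives
$$\int nz\big(\varphi-D+\tfrac12\delta^2v'^2\big)=-\int(P'(w)+f)\,v.$$
These two identities imply (4.2).

Now replace $D$ by $tD$ and let $t\downarrow0$. By (2.7) and (2.8), $|j|+\|v\|_{C^1}=O(t)$. Thus $j-\int fv=-t\int nzD+O(t^2)$, and the remaining assertions follow. □

For $f=0$ we set $u=h-Jm/n^2$ and $\kappa=2Jm/n^2$, so that $c\le\kappa\le K$. Differentiation and (2.2a) give
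$$\delta^2(nz')'=n(z+u),\qquad u'=h'-Jz/n+\kappa w',\qquad\delta^2u''=\kappa\,(B-\beta),\tag{4.4}$$
where
$$\beta=\Phi-w+\tfrac12\delta^2w'^2-\frac{\delta^2}\kappa\big(h''-J(z/n)'+\kappa'w'\big).$$
The function $\beta$ is continuous, and
$$|\beta-(\Phi-w)|\le K\delta^2(1+|z'|+w'^2).\tag{4.5}$$

**Remark 4.3.** If $z\equiv0$ on an interval, then $u\equiv0$ and $B=\beta$ there. Moreover, $m$ is constant and $h$ is affine, so $n^{-2}=h/(Jm)$ is affine. This gives $w''=2w'^2$, and (2.2a) yields (3.1). By (4.3), this applies to every graded zone of a maximizer.

## 5. The shape of optimal barriers

The proofs rest on four lemmas, which are proved in the appendix. A dot denotes the derivative $\delta\,\mathrm d/\mathrm dx$ with respect to the stretched variable $y$.

### 5.1. The quantum length scale

Let $\delta_k\to0$ and $x_k\to\bar x\in W$. Let the barriers $B_k$ be all maximizers ($\sigma=1$) or all minimizers ($\sigma=-1$). We regard all functions as functions of $y=(x-x_k)/\delta_k$.

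By Lemmas 2.1 and 4.1, along a subsequence $w_k$ and $z_k$ converge in $C^1_{\rm loc}(\mathbb R)$, and $B_k$ converges weak-\*. The quantities $\Phi_k,m_k,h_k,J_k$ converge locally uniformly to constants. The limits $w,z$ belong to $W^{2,\infty}(\mathbb R)$ and satisfy
$$\ddot w+\tfrac12\dot w^2=w+B-\Phi,\qquad(n\dot z)^{\cdot}=nz+P'(w),\qquad w(y)\in S:=[\Phi-A,\Phi].\tag{5.1}$$
The inclusion comes from (2.6). The switching rule of Proposition 4.2 also passes to the limit.

**Lemma 5.1.** *Every such limit satisfies*
$$\int_{\mathbb R}\big(\sigma P(w)-\min_S\sigma P\big)\,\mathrm dy<\infty.\tag{5.2}$$
*For $\sigma=1$, $w$ is identically equal to the unique minimum point of $P$ on $S$, and $z\equiv Jm/n^2-h$.*

*Proof of Theorem 3.2 a), b).* Stacks are weak-\* dense in $\mathcal B_{\rm ad}$. In case a) there are therefore stacks $B_-,B_+$ with $J_\delta(B_-)<J_d<J_\delta(B_+)$. The barrier equal to $B_+$ on $]0,t[$ and to $B_-$ on $]t,1[$ is a stack, and its current is continuous in $t$. This proves a).

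For b) it suffices to show that $z$ has finitely many zeros. Suppose this fails for minimizers along a sequence $\delta_k\to0$, and let $x_k$ be an accumulation point of zeros of $z_k$. By Rolle's theorem and (4.4), $z_k=z_k'=u_k=0$ at $x_k$. In particular $h_k(x_k)\ge c$, so $x_k$ stays away from $\partial W$.

We obtain a limit (5.1) with $z(0)=\dot z(0)=P'(w(0))=0$. Thus $w(0)$ is the strict global minimum point of $P$, and $P(w(0))<\max_SP$. Consider
$$H=n(z\ddot w-\dot z\dot w)+P(w).$$
The product $zB=A\max\{z,0\}$ is Lipschitz with derivative $\dot zB$ a.e. Hence $H$ is Lipschitz, and (5.1) gives
$$(nz\ddot w)^{\cdot}=n\dot z\ddot w+nz\dot w,\qquad(n\dot z\dot w)^{\cdot}=(nz+P'(w))\dot w+n\dot z\ddot w.$$
So $H$ is constant and equals $P(w(0))$.

On the other hand, (5.2) and the Lipschitz continuity of $w$ imply $P(w(y))\to\max_SP$ as $y\to\infty$. Then $w$ tends to an endpoint of $S$, and $\dot w\to0$. Average $H$ over $[T,T+1]$, integrate $nz\ddot w$ by parts and let $T\to\infty$. This gives $H=\max_SP$, a contradiction. □

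### 5.2. Graded zones and cascades

The next lemma shows that a small switching function must vanish exactly. It is an energy argument of the type used for compact support in higher-order equations; see [3].

**Lemma 5.2.** *On an interval $Y$ let $n$ be Lipschitz and let $z,u\in W^{2,\infty}(Y)$ satisfy, for some $\eta>0$,*
$$(n\dot z)^{\cdot}=n(z+u),\qquad z\ddot u\le-\eta|z|,\qquad n\ge\eta,\qquad n+|\dot n|+|\ddot u|\le1/\eta.$$
*Set*
$$G=\max\{|z|^{1/4},|n\dot z|^{1/3},|u|^{1/2},|\dot u|\},\qquad Q=n(\dot zu-z\dot u).$$
*There are $G_0,c,K>0$, depending only on $\eta$, such that the following hold if $G\le G_0$ on $Y$.*

a) *$G$ is $K$-Lipschitz, $|Q|\le KG^5$ and $\dot Q\ge c(u^2+|z|)$.*

b) *If $G(y)>0$ and $Q(y)\ge0$, then $Q(y')\ge c(y'-y)^5$ for all $y'>y$ in $Y$.*

c) *If $[y-T,y+T]\subset Y$ and $G\le cT$ on this interval, then $G(y)=0$.*

By (4.3) and (4.4), a maximizer satisfies $z\ddot u\le-\eta|z|$ wherever $\beta$ stays in a compact subset of $]0,A[$. The following is a form of Fuller's phenomenon [6, 17]. We give a direct proof, because $C$ is only bounded.

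**Lemma 5.3.** *Let $B$ be a maximizer and $x_0\in W$. Suppose that $z$ vanishes on a one-sided neighborhood of $x_0$ but on no full neighborhood, and that $0<\beta(x_0)<A$. Then $x_0$ is a cascade point with $\theta=\beta(x_0)/A$, and the quotients converge as stated in Theorem 3.2 c).*

By Remark 4.3, every cascade point of a maximizer satisfies these hypotheses.

*Proof of Theorem 3.3. Step 1: the limit.* Along a subsequence $J_k$ and $\mu_k$ converge, and $\Phi_k,E_k,m_k,h_k,h_k'$ converge uniformly. We denote the limits by the same letters without index. For each $x$ let $w(x)$ be the minimum point of $P$ on $[\Phi(x)-A,\Phi(x)]$. It is unique and hence continuous in $x$. Put $n=e^w$ and $z=Jm/n^2-h$. Lemma 5.1, applied along arbitrary sequences $x_k$, shows that
$$w_k\to w,\quad z_k\to z,\quad\delta_kw_k'\to0,\quad\delta_kz_k'\to0\quad\text{locally uniformly in }W.\tag{5.3}$$
The limits satisfy (2.2b) and
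$$m>0,\qquad m'=nz,\qquad\lambda^2h'=\mu-m,\qquad h(0)=h(1)=0.\tag{5.4}$$

At a nonpositive interior minimum of $h$ we would have $-\lambda^2h''=Jm/n-nh>0$. Hence $h>0$ in $W$, and we may define
$$b=\Phi+\tfrac12\log\frac h{Jm}\in C^1(W).$$
This function tends to $-\infty$ at both contacts. The minimum point of $P$ on $\mathbb R$ is $\Phi-b$, so
$$w=\Phi-B^0,\qquad z=h\big(e^{2(B^0-b)}-1\big).\tag{5.5}$$
Thus $J=J_0(B^0)$. Letting $k\to\infty$ in $J_k\ge J_{\delta_k}(B)$ shows that $B^0$ maximizes $J_0$.

*Step 2: parts a) and b).* Part a) follows from (4.3), (5.3) and (5.5). On compact subsets of $\{0<b<A\}$ we have $z=0$. There, (4.4), (4.5) and (5.3) give $\beta_k\to b$ and $G_k\to0$ uniformly. Lemma 5.2 c) applies with $T=1$ and with $\eta$ independent of $k$. It gives $z_k\equiv0$, and hence $B_k=\beta_k$, for large $k$. This proves b).

*Step 3: part c).* Let $x^*$ be a corner. We first treat the case $b(x^*)=0$ and $\gamma:=b'(x^*)>0$. Fix a small $r>0$, and let $x_k$ be the left endpoint of the component of $\{z_k=0\}$ containing $x^*+r$. By Step 2, and since $z>0$ just to the left of $x^*$, we have $x_k\to x^*$. Remark 4.3 gives $\beta_k(x_k)\ge0$, and $\beta_k(x_k)\to0$ by (4.5). In view of Lemma 5.3, it remains to exclude $\beta_k(x_k)=0$ for large $k$.

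Suppose $\beta_k(x_k)=0$ along a subsequence. Write $\delta=\delta_k$ and $\psi=\Phi_k-w_k$. At $x_k$ we have $z_k=z_k'=u_k=u_k'=0$, so $w_k'=-h_k'/(2h_k)$ there. From (4.5) and $m'(x^*)=0$ we get
$$\psi(x_k)=O(\delta^2),\qquad\psi'(x_k)\to\gamma.$$
By (2.2),
$$\delta^2\psi''=\psi-B_k+\delta^2\big(\Phi_k''+\tfrac12w_k'^2\big)\le\psi+K\delta^2(1+\psi'^2).$$
Hence $\chi(t)=\psi(x_k-\delta t)/\delta$, for $0\le t\le x_k/\delta$, satisfies
$$\chi''\le\chi+K\delta(1+\chi'^2),\qquad\chi(0)=O(\delta),\qquad\chi'(0)\to-\gamma.$$

We claim that $\chi'<-\gamma/2$ throughout, for large $k$. Otherwise let $t_1$ be the first point with $\chi'=-\gamma/2$, and let $t_0<t_1$ be the last earlier point with $\chi'=\chi'(0)$. On $[t_0,t_1]$ the derivative $\chi'$ is bounded, so $\chi''\le O(\delta)-\gamma t/2$. Integration gives $\chi'(t_1)-\chi'(t_0)\le O(\delta^2)$, although the left side tends to $\gamma/2$. This proves the claim.

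It follows that $\chi(t)\le O(\delta)-\gamma t/2$ on an interval of length $x_k/\delta\to\infty$. But $\chi\ge-K$ by (2.6), a contradiction.

If $b(x^*)=A$, use $\psi=A-\Phi_k+w_k$. It satisfies the same differential inequality and lower bound, because $B_k\le A$. The other sign of the slope is handled by interchanging left and right. □

**Lemma 5.4.** *Suppose (A2), or that $C$ is constant and (A3) holds. Then every $B^0$ constructed above has a corner.*

*Proof of Theorem 3.2 c).* If there were maximizers without a cascade point along a sequence $\varepsilon_k\to0$, Lemma 5.4 would contradict Theorem 3.3 c). The remaining assertions are contained in Remark 4.3 and Lemma 5.3. □

## 6. Stacks with finitely many layers

*Proof of Theorem 3.4.* Under (A2) or (A3) no limit $B^0$ vanishes identically. By Theorem 3.3 b), every maximizer then has a graded zone if $\varepsilon$ is small. We fix such an $\varepsilon$ and allow all constants to depend on it.

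*Step 1: the upper bound.* Let $B$ be a maximizer, and divide $\overline W$ into $M$ cells of length $\ell=1/M$. In a cell containing at most three zeros of $z$, the barrier has at most four layers by (4.3), and we leave it unchanged.

In any other cell, Rolle's theorem and (4.4) provide zeros of $z$, $nz'$, $z+u$ and $(z+u)'$. Since $z+u\in W^{2,\infty}$, we have $|z|\le K\ell^4$ in such a cell. There we replace $B$ by $A$ times the indicator function of the interval that gives the same integral and the same barycenter. This interval lies in the cell because $0\le B\le A$.

The result $\tilde B$ is a stack with $4M$ layers. The function $\Gamma(x)=\int_0^x(x-\xi)D(\xi)\,\mathrm d\xi$ vanishes, with its derivative, at all cell boundaries and on the unchanged cells. Hence $|\Gamma|\le A\ell^2$ and $|\Gamma'|\le A\ell$. The function $r=R_\nu D+\delta^{-2}\Gamma$ vanishes on $\partial W$ and solves
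$$\nu r-\delta^2(\nu r')'=(\delta^{-2}\nu+\nu'')\Gamma-(\nu'\Gamma)'.$$
Testing with $r$ gives $\|r\|_{H^1}\le K\ell^2$, and integrating once gives $\|r\|_{C^1}\le K\ell^2$. By (2.8), $\|\varphi\|_\infty\le K\ell^2$, and by (2.7),
$$\|v-\delta^{-2}\Gamma\|_{C^1}\le K\ell^2.$$
Thus $|zD|+v^2+|z|v'^2\le K\ell^4$ in both kinds of cells. Now (4.2) gives $|j|\le KM^{-4}$. Choosing $M=\lfloor N/4\rfloor$ proves the upper bound for $N\ge4$, and smaller $N$ are covered by enlarging $K$.

*Step 2: a penalized problem.* If the lower bound fails, there are stacks $B_k$ with $N_k$ layers such that
$$N_k^4d_k\to0,\qquad d_k:=J_{\max}-J_\delta(B_k).$$
Along a subsequence $B_k$ converges weak-\* to a maximizer $B$, and $w_k\to w$ in $C^1$. In the spirit of Ekeland's principle [5], let $\hat B_k$ maximize $J_\delta(\hat B)-\|\hat w-w_k\|_2^2$ over $\hat B\in\mathcal B_{\rm ad}$. It exists by Theorem 2.3. Comparison with $B_k$ shows that $v_k=\hat w_k-w_k$ satisfies
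$$\|v_k\|_2^2\le d_k.\tag{6.1}$$
As $v_k$ is bounded in $W^{2,\infty}$, it tends to zero in $C^1$. By (2.2b), $J$ and $\Phi$ depend continuously on $w$. Hence (2.2a) gives
$$\delta^2v_k''=\hat B_k-B_k+o(1),\tag{6.2}$$
where $o(1)$ refers to the norm of $L^\infty$.

Let $\hat z_k,\hat m_k,\hat h_k$ solve (4.1) for $\hat B_k$ with $f=2v_k$. Then $\hat B_k$ obeys (4.3). The coefficients of this linear boundary value problem converge uniformly, and the limit problem is uniquely solvable. So these functions converge in $C^1$ to the adjoint state $z,m,h$ of $B$. Put
$$\hat u_k=\hat h_k-\hat J_k\hat m_k/\hat n_k^2+2v_k/\hat n_k.$$
Then $\hat u_k\to u$ in $C^1$ and $\delta^2(\hat n_k\hat z_k')'=\hat n_k(\hat z_k+\hat u_k)$. The computation leading to (4.4), together with (6.2), gives
$$\delta^2\hat u_k''=\kappa(\hat B_k-\beta)+\frac2n(\hat B_k-B_k)+o(1),\tag{6.3}$$
where $u,\kappa,\beta,n$ belong to $B$.

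*Step 3: the lower bound.* On a compact interval inside a graded zone of $B$ we have $z=u=0$ and $c\le\beta\le A-c$. There, for large $k$, the right side of (6.3) is at most $-c$ where $\hat z_k>0$, and at least $c$ where $\hat z_k<0$. By Lemma 5.2 c), $\hat u_k\equiv0$ on a fixed smaller interval $Y$ for large $k$. From (6.2) and (6.3),
$$(\kappa+2/n)\,\delta^2v_k''=\kappa(\beta-B_k)+o(1)\quad\text{on }Y.$$

The layers of $B_k$ cut $Y$ into at most $N_k$ intervals, of lengths $\ell_i$. On each of them $v_k''$ has a fixed sign and $|v_k''|\ge c$. Test with $t^2(\ell_i-t)^2$, where $t$ is the local coordinate, integrate by parts twice and apply the Cauchy–Schwarz inequality. This shows that the integral of $v_k^2$ over the interval is at least $c\ell_i^5$. By (6.1) and convexity,
$$d_k\ge c\sum_i\ell_i^5\ge c\,|Y|^5N_k^{-4},$$
a contradiction. □

## Appendix A.

### A.1. Proof of Theorem 2.3

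*Step 1.* Let $a_1,a_2,a_3$ be measurable with values in $[c,K]$, and suppose
$$\varphi'=a_1j-a_2\varphi-e+f_1,\qquad\lambda^2e'=-a_3\varphi+f_2,\qquad\varphi(0)=\varphi(1)=0,\qquad\textstyle\int e=0.$$
We claim that
$$X:=|j|+\|\varphi\|_\infty+\|e\|_\infty\le K(\|f_1\|_1+\|f_2\|_1).\tag{A.1}$$
Otherwise there is a sequence with $X=1$ and $f_1,f_2\to0$ in $L^1$. Along a subsequence the coefficients converge weak-\* and $\varphi,e$ converge uniformly. The limit is a nonzero solution of a homogeneous system of the same form.

We exclude this by a maximum principle for the field; for related arguments in the classical model see [1]. We may assume $j\ge0$. Suppose $e$ has a negative minimum at $x_0\in\overline W$. Then $\varphi(x_0)=0$, either by the boundary condition or because $e$ would otherwise be strictly monotone near $x_0$. Near $x_0$ we have $\varphi'+a_2\varphi>0$, so $\varphi$ has the sign of $x-x_0$. But then $e$ has a strict local maximum at $x_0$, a contradiction. Hence $e\ge0$. Now $\int e=0$ gives $e=0$, $\varphi=0$ and $j=0$, which proves (A.1).

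*Step 2.* By the mean value theorem, the difference of two solutions satisfies such a system with $f_1=-a_2(v-\varphi)$ and $f_2=-a_3(v-\varphi)$. From (2.4), (2.7) and (A.1),
$$X\le K\delta\|\varphi'\|_\infty+K\|R_\nu D\|_1,\qquad\|\varphi'\|_\infty\le K(X+\|R_\nu D\|_\infty).$$
For small $\delta$ these estimates and (2.5) give (2.8), and in particular uniqueness. For $\delta=0$ one uses $v-\varphi=-D$.

*Step 3.* Fix $B$ and let $\delta\to0$. By (2.4), (2.5) and the density of $C_c^\infty(W)$ in $L^1(W)$, we have $\|w-\Phi+B\|_1\to0$. Every limit point of $(\Phi,E,J)$ therefore solves the classical model. This gives existence for $\delta=0$ and, by uniqueness, $J_\delta(B)\to J_0(B)$.

For fixed $\delta>0$, the functions $w$ are bounded in $W^{2,\infty}$, and $B$ enters (2.2a) linearly. Compactness and uniqueness give the weak-\* continuity. □

### A.2. Proof of Lemma 4.1

Consider a nonzero solution of (4.1) with $f=0$, but without the condition $\int m/n=1$. Then $m\not\equiv0$, and we normalize $\|m\|_\infty=1$. This bounds $\mu,h,h'$. It then bounds $z$ by the maximum principle, $m'$ and $h''$ by the equations, and $\delta z'$ by interpolation.

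We claim that $|m|\ge c$ for small $\delta$, uniformly in $B$. Otherwise we let $\delta\to0$ along a sequence of counterexamples in the identity
$$(m-\delta^2nz')'=Jm/n-nh.$$
We obtain Lipschitz functions with
$$m'=a_2m-a_3h,\qquad\lambda^2h'=\mu-m,\qquad h(0)=h(1)=0,\qquad\|m\|_\infty=1,$$
where $c\le a_2,a_3\le K$ and $m$ has a zero. We may assume $\mu\ge0$.

Let $x_0$ be a minimum point of $g(x)=m(x)\exp(-\int_0^xa_2)$. Then $m(x_0)\le0$. Since $g'$ has the sign of $-h$, we have $h(x_0)=0$. If $\mu>m(x_0)$, then $h$ has the sign of $x-x_0$ near $x_0$, and $g$ has a strict local maximum there. This is impossible, so $\mu=m(x_0)=0$. Then $m\ge0$ and $\int m=\mu=0$, which contradicts $\|m\|_\infty=1$. This proves the claim.

In particular $\int m/n\ne0$. Now (4.1) imposes five linear conditions on a five-parameter family of solutions, and its homogeneous version has only the zero solution. So it is uniquely solvable. The stated bounds follow by renormalizing. □

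### A.3. Proof of Lemma 5.1

*Step 1.* Let $s^*$ minimize $\sigma P$ on $S$, and fix $T>0$. Define $\tilde B_k=\Phi-s^*$ for $|y|\le T$, and $\tilde B_k=B_k$ elsewhere. By (2.8), $\|\varphi_k\|_\infty\le KT\delta_k$. By (2.3), (2.7) and interpolation on unit intervals,
$$|v_k|+|\dot v_k|\le KT\delta_k+Ke^{-c(|y|-T)_+}.\tag{A.2}$$
Along a subsequence $v_k\to v=\tilde w-w$ in $C^1_{\rm loc}$, and $\tilde w$ solves the first equation of (5.1) with the limit barrier $\tilde B$.

Divide (4.2) by $\delta_k$ and write its right side as an integral in $y$. For $|y|>T$ the integrand is bounded by $K(v_k^2+\dot v_k^2)$. The domain has length $1/\delta_k$, so the first term in (A.2) contributes only $O(T^2\delta_k)$. Hence the integral converges to
$$\int_{\mathbb R}\Big(-nzD-[P(\tilde w)-P(w)-P'(w)v]+\tfrac12nz\dot v^2\Big)\mathrm dy.$$
The limit $v$ decays exponentially and solves $nv-(n\dot v)^{\cdot}=n(-D+\frac12\dot v^2)$. Testing with $z$ shows that the last integral equals $-\int_{\mathbb R}(P(\tilde w)-P(w))\,\mathrm dy$. By optimality $\sigma j_k\le0$, and therefore
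$$\int_{\mathbb R}\sigma\big(P(\tilde w)-P(w)\big)\,\mathrm dy\ge0.$$

*Step 2.* It follows that
$$\int_{-T}^T\sigma\big(P(w)-P(s^*)\big)\mathrm dy\le K\int_{|y|<T}|\tilde w-s^*|\,\mathrm dy+K\int_{|y|>T}|\tilde w-w|\,\mathrm dy.\tag{A.3}$$
On $[-T,T]$ we have $L_{\tilde\rho}(\tilde w-s^*)=0$ in the stretched variable. By (2.3) and (A.2), both integrands on the right are at most $Ke^{-c\,||y|-T|}$, with $K$ independent of $T$. This proves (5.2).

*Step 3.* Let $\sigma=1$. Then $s^*$ is unique, so (5.2) implies $w\to s^*$ and $\dot w\to0$ as $|y|\to\infty$. By (5.1), the translates $B(\pm T+\cdot)$ tend weak-\* to $\Phi-s^*$ as $T\to\infty$. The same holds for $\tilde B(\pm T+\cdot)$.

Every limit of $\tilde w(\pm T+\cdot)$ is therefore a bounded solution on $\mathbb R$ with the constant barrier $\Phi-s^*$. By (2.3) it equals $s^*$. Dominated convergence shows that the right side of (A.3) tends to zero. Hence $w\equiv s^*$, and (2.3) applied to $z+P'(s^*)/n$ gives the formula for $z$. □

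### A.4. Proof of Lemma 5.2

a) Take $G_0\le1$. The derivatives of $z,n\dot z,u,\dot u$ are bounded by $KG^3,KG^2,G,K$, respectively. Where $G>0$, a maximal entry in its definition therefore has derivative at most $K$ in modulus. So $G$ is Lipschitz. The bound on $Q$ is immediate. Finally, for small $G_0$,
$$\dot Q=nu^2-nz\ddot u+z(nu-\dot n\dot u)\ge c(u^2+|z|).$$

b) Let $0<\tau\le c_1G(y)$ with $c_1$ small. On $[y,y+\tau]$, the quantity among $z,n\dot z,u,\dot u$ that realizes $G(y)$ keeps its sign and at least half its modulus. In the four cases, $\int_y^{y+\tau}(u^2+|z|)$ is at least a constant times $G(y)^4\tau$, $G(y)^3\tau^2$, $G(y)^4\tau$ and $G(y)^2\tau^3$. Thus
$$Q(y+\tau)\ge Q(y)+c\tau^5.\tag{A.4}$$

Set $y_0=y$, $\tau_i=c_1G(y_i)$ and $y_{i+1}=y_i+\tau_i$. Since $0\le Q(y_i)\le K\tau_i^5$, (A.4) gives
$$Q(y_{i+1})^{1/5}\ge Q(y_i)^{1/5}+c\tau_i.$$
For $i\ge1$ the steps are at least $cQ(y_1)^{1/5}>0$, so there is a last $y_i\le y'$. One more use of (A.4) yields $Q(y')\ge c(y_i-y)^5+c(y'-y_i)^5$, which proves b).

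c) Reflection preserves the hypotheses and changes the sign of $Q$, so we may assume $Q(y)\ge0$. If $G(y)>0$, then a) and b) give $cT^5\le KG(y+T)^5$. This is impossible if the constant in c) is small enough. □

### A.5. Proof of Lemma 5.3

*Step 1.* Let $y=\pm(x-x_0)/\delta$, oriented so that $z=0$ for small $y\le0$. Then $G(0)=0$, and Lemma 5.2 applies near $0$. Since $z$ vanishes identically on no interval $[0,y]$, we have $Q(y)>0$ for small $y>0$. Part a), and part b) with starting points tending to $0$, give
$$G(y)\le Ky,\qquad Q(y)\ge cy^5.\tag{A.5}$$
In particular, all small positive zeros of $z$ are simple.

By (4.4) and (A.5), the functions $r^{-4}z(rt)$ and $r^{-2}u(rt)$ are precompact in $C^1_{\rm loc}(\mathbb R)$ as $r\to0$. After division by $\kappa(x_0)A$, any limit pair has the form $(\zeta,\zeta'')$. Here $\zeta\in W^{4,\infty}_{\rm loc}(\mathbb R)$ vanishes for $t\le0$, and
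$$-\theta\le\zeta''''\le1-\theta,\qquad\zeta''''=-\theta\ \text{ on }\{\zeta>0\},\qquad\zeta''''=1-\theta\ \text{ on }\{\zeta<0\}.\tag{A.6}$$
By (A.5), $\zeta'\zeta''-\zeta\zeta'''>0$ for $t>0$. So the positive zeros of $\zeta$ are simple.

The function $\zeta$ has a zero in $]0,1[$. Otherwise $\zeta''''$ would be a constant of sign opposite to $\zeta$ there, which is incompatible with the zero Cauchy data at $0$. Simple zeros persist under $C^1$ perturbations, so the small positive zeros of $z$ form an infinite sequence $y_i\downarrow0$. By (4.3) and Remark 4.3, $x_0$ is a cascade point.

*Step 2.* We show that a function $\zeta$ with these properties and $\zeta(1)=0$ is determined on $]-\infty,1]$ by $\theta$ and the sign of $\zeta'(1)$. Let $\zeta_1,\zeta_2$ be two such functions. Choose $a>0$ with $a^3\zeta_2'(1)=\zeta_1'(1)$, and set
$$d(t)=\zeta_1(t)-a^4\zeta_2\big(1+(t-1)/a\big).$$
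Both terms satisfy (A.6), which is a monotone relation, so $d\,d''''\le0$ a.e. Moreover, $d(1)=d'(1)=0$, and $d$ vanishes for large negative $t$. Hence
$$\int_{-\infty}^1d''^2\,\mathrm dt=\int_{-\infty}^1d\,d''''\,\mathrm dt\le0,$$
and $d=0$ on $]-\infty,1]$. Comparing supports gives $a=1$.

*Step 3.* Take $r=y_i$ along the indices for which $\dot z(y_i)$ has a given sign. By Step 2, the normalized functions converge in $C^1([0,1])$ to a profile that depends only on $\theta$ and this sign. Its positive zeros are simple, so $y_{i+1}/y_i$ tends to its largest zero in $]0,1[$. □

### A.6. Proof of Lemma 5.4

All functions in this proof are the limits in (5.4) and (5.5).

*Step 1.* Let $[x_1,x_2]$ be a component of $\{0\le b\le A\}$ on which $b$ is not constant, and let $C$ be constant in a neighborhood of it. We show that $x_1$ or $x_2$ is a corner. Suppose instead that $b'(x_1)=b'(x_2)=0$.

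On $[x_1,x_2]$ we have $z=0$. So $m$ and $h'$ are constant there, and $n=(Jm/h)^{1/2}$. With $\tau=h^{-1/2}$, (2.2b) gives
$$b''=a\tau-C/\lambda^2-\tfrac12h'^2\tau^4$$
for a constant $a$. If $h'=0$, then $b''$ is constant, and so $b$ is constant. This was excluded. Hence $\tau$ is strictly monotone in $x$, and $b''$ is a strictly concave function of $\tau$. It has at most two zeros in $[x_1,x_2]$.

Since $b'(x_i)=0$, the functions $B^0$, $n$ and $z$ are differentiable at $x_i$. Therefore
$$b'=\frac Jn-E+\frac{h'}{2h}-\frac{nz}{2m}$$
has a two-sided derivative at $x_i$. If $b''(x_i)\ne0$, then $b-b(x_i)$ has the same sign on both sides of $x_i$. Then $0\le b\le A$ near $x_i$, which contradicts the choice of $[x_1,x_2]$. Thus $b''(x_1)=b''(x_2)=0$, and Rolle's theorem gives a third zero in between. This is a contradiction.

If $C$ is constant and (A3) holds, then $B^0\ne0$, so such a component exists. Under (A2) it suffices to show that $z$ takes both signs in $W_0$. Indeed, $b$ then takes values below $0$ and above $A$ in $W_0$, and a suitable component lies between these points.

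*Step 2.* Assume (A2), with $W_0=\,]\alpha,\omega[$ and $\lambda\le1$. From here on, constants depend only on $U,A,W_0,C_0,\Lambda$. We use
$$e^{-V-A}\le n\le e^{U-V}.$$

Put $\gamma=C_0/2$. Let $\psi(t)=\gamma e^t$ for $t\le0$ and $\psi(t)=\gamma+2\log(1+\gamma t/2)$ for $t\ge0$. Choose $M\ge U$ with $e^{U-M}\le\min\{\gamma,\gamma^2/2\}$. Then $\bar V=M+\psi((x-\alpha)/\lambda)$ satisfies $-\lambda^2\bar V''\ge e^{U-\bar V}-C$ in $W$, so $V\le\bar V$. Together with the mirror-image estimate at $\omega$, this gives
$$n(x)\ge c\big(1+\operatorname{dist}(x,\overline W\setminus W_0)/\lambda\big)^{-2}.\tag{A.7}$$

On $W_0$ the function $g=\Lambda x^2/2-V-A-\Lambda$ satisfies $\lambda^2g''\ge e^g$. The corresponding equation is solved by
$$\log\frac{2\lambda^2k^2}{\sin^2(k(x-\alpha))},\qquad k=\frac\pi{\omega-\alpha},$$
which blows up at both ends of $W_0$. By comparison, $n\le K\lambda^2$ on the middle half $W_1$ of $W_0$. With (A.7) and $J\int1/n=U$ we obtain
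$$c\lambda^2\le J\le K\lambda^2.$$

*Step 3.* Let $h_{\max}=\max h$. On $W_1$,
$$-\lambda^2h''=Jm/n-nh\ge c(\mu-\lambda^2h')-K\lambda^2h_{\max}.$$
Test with a fixed nonnegative, nonzero function in $C_c^\infty(W_1)$ and integrate by parts. This gives
$$0<\mu\le K\lambda^2h_{\max}.\tag{A.8}$$
At any maximum point $\bar x$ of $h$ we have $m=\mu$ and $z\ge0$. Thus $n(\bar x)^2\le J\mu/h_{\max}\le K\lambda^4$. By (A.7), if $\lambda$ is small, every such $\bar x$ lies in $W_0$ at distance at least $c$ from its ends.

If $z\le0$ on $W_0$, then $h$ is convex there and has an interior maximum. It is then constant on $W_0$, and $\alpha$ is a maximum point as well. This has just been excluded.

If $z\ge0$ on $W_0$, then $h$ is concave and $m$ is nondecreasing there. For small $\lambda$ the point $\xi=\alpha+\lambda$ lies to the left of $\bar x$. By (A.7) and (A.8),
$$c\mu/\lambda\le\lambda h_{\max}\le h(\xi)\le\frac{Jm(\xi)}{n(\xi)^2}\le K\lambda^2\mu.$$
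This is also false for small $\lambda$. We choose $\lambda_0$ so that both cases are excluded for $\lambda\le\lambda_0$. Then $z$ takes both signs in $W_0$, and Step 1 applies. □
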